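# From data to tangential moments of multivariable systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many moments of a multi-input multi-output discrete-time linear system are fixed by one finite, noise-free input-output trajectory. The prior knowledge consists of upper bounds $N$ and $L$ on the order and the lag, and the fact that the interpolation point is not an eigenvalue of the system. For arbitrary left and right tangential directions, the number of leading moments shared by all explaining systems is the value of a shortest path problem with a budget, built from the data. This gives necessary and sufficient conditions for informativity of every order, with or without prior knowledge of minimality. The single-input single-output conditions of Burohman, Besselink, Scherpen and Camlibel are a special case. We also characterize the inputs that yield informative data for every such system and every initial state. For a self-conjugate set of $k^*\le N+L+1$ right tangential conditions with one direction per point, the shortest such input has $N+L+k^*$ samples, whatever the number of inputs and outputs. A closed-loop example illustrates the tests.

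## 1 Introduction

Interpolatory model reduction replaces a large linear system by a small one with the same transfer function values and derivatives, called moments, at selected points [1]. For systems with several inputs and outputs, these conditions are usually imposed along chosen left and right directions [2], [3]. When no model is available, the moments must be obtained from measurements. They can be estimated from steady-state responses [4] or by Fourier techniques [5].

Burohman, Besselink, Scherpen and Camlibel [6] asked when a finite trajectory determines a moment exactly. Using data informativity [7], they obtained necessary and sufficient rank conditions for single-input single-output systems of a given order. These conditions are weaker than those for identification. Ackermann and Gugercin [8] turned them into a robust algorithm, for which the order need not be known exactly, still in the scalar case.

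For multivariable systems, Markovsky and Ossareh [9] evaluate the frequency response from a Hankel matrix that spans all trajectories of a given length. Persistency of excitation guarantees this property for controllable systems [10], and it is necessary if one input must serve all such systems [11]. Camlibel and Rapisarda [12] characterized informativity for identification under bounds on the order and the lag. Under the same bounds, Stevens and Coulson [13] gave sufficient conditions for predicting a response without identification. To our knowledge, no necessary and sufficient condition for tangential moments has been given.

A footnote in [6] suggests a tangential extension, but the proof there relies on the explaining systems forming an affine set. With several outputs, a bound on the order can be divided among the output equations in many ways, and the explaining systems form a union of families. The direct transcription of the scalar test is then no longer necessary (Example 6).

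This paper makes three contributions. All of them concern noise-free data, known upper bounds on the order and the lag, and interpolation points that are not eigenvalues.

First, we give a necessary and sufficient rank condition for the data to determine a two-sided tangential value of the transfer matrix (Theorem 4).

Second, and this is the main result, we compute the exact number of leading moments that the data determine in any given directions (Theorem 9). The answer is a short recursion, which reduces to a single Hankel test for right tangential moments. We also solve the problem when the system is known to be minimal (Theorem 12).

Finally, we characterize the inputs that guarantee informativity for all systems in the class (Theorem 14). For right tangential conditions with one direction per point, we find the least length of such an input (Corollary 15).

Section 2 states the problems. Sections 3 and 4 treat interpolation and higher-order moments, Section 5 treats experiments, and Section 6 concludes.

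## 2 Problem formulation

Consider real systems

$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t \tag{1}$$

with $m\ge1$ inputs, $p\ge1$ outputs and transfer matrix $G(z)=C(zI-A)^{-1}B+D$. Unobservable states affect neither $G$ nor the input-output trajectories, so we take all systems to be observable. The *order* $n$ is the dimension of the state. The *lag* $\ell$ is the least integer $\ell\ge 0$ for which $\operatorname{col}(C,\dots,CA^{\ell-1})$ has rank $n$.

We are given bounds $n\le N$ and $\ell\le L$. Since $\ell\le n\le p\ell$, we may and do assume $L\le N\le pL$. Fix $\sigma\in\mathbb C$, and let $\mathcal S$ be the class of systems that satisfy the bounds and for which $\sigma$ is not an eigenvalue of $A$.

An unknown system in $\mathcal S$ generates data $U=(u_0,\dots,u_T)$ and $Y=(y_0,\dots,y_T)$ from an unknown initial state. We write $\Sigma_{U,Y}$ for the set of systems in $\mathcal S$ that *explain* the data, that is, generate them from some initial state.

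### 2.1 Polynomial models of the data

We describe $\Sigma_{U,Y}$ by annihilators of the data, as is customary in exact modeling [14], [12]. Let $w_t=\operatorname{col}(u_t,y_t)$. Let $H_d$ be the Hankel matrix with columns $\operatorname{col}(w_t,\dots,w_{t+d})$ for $0\le t\le T-d$. It has no columns if $d>T$. Define $H_d(U)$ likewise from $U$.

With $z$ acting as the forward shift, let $\mathcal K_d$ be the space of real polynomial rows $r$ of degree at most $d$ such that $r(z)w_t=0$ for $0\le t\le T-d$. Their coefficient vectors form the left kernel of $H_d$. Clearly,

$$\mathcal K_d+z\mathcal K_d\subseteq\mathcal K_{d+1}. \tag{2}$$

A *profile* is a vector $\nu$ of $p$ nonnegative integers, and $|\nu|$ is their sum. It is *sorted* if it is nondecreasing, and *admissible* if $|\nu|\le N$ and $\max_i\nu_i\le L$. Inequalities and maxima between profiles are entrywise.

Let $\mathcal R_\nu$ be the vector space of matrices $R=[-Q\ \ P]$, with $P$ of size $p\times p$, whose $i$-th row lies in $\mathcal K_{\nu_i}$. Let $R(\infty)$ be the matrix whose $i$-th row is the coefficient of $z^{\nu_i}$ in that row. Put $E=\operatorname{col}(0_{m\times p},I_p)$, so that $P=RE$. We call $R\in\mathcal R_\nu$ a *model of profile $\nu$* if $R(\infty)E$ and $R(\sigma)E$ are nonsingular.

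By Lemma A.1 in the appendix, the systems in $\Sigma_{U,Y}$ are exactly those represented by models of admissible profile, and $G=P^{-1}Q$. Permuting rows, we can always make the profile sorted.

### 2.2 Informativity for tangential moments

Let $\Lambda$ and $V$ be nonzero complex matrices with $p$ columns and $m$ rows, respectively. The *$j$-th moment* at $\sigma$ in the directions $(\Lambda,V)$ is $M_j=\Lambda G^{(j)}(\sigma)V$. The choices $\Lambda=I$ and $V=I$ give right and left tangential moments.

**Definition 1.** The data are *informative for moment matching of order $k$* if all systems in $\Sigma_{U,Y}$ have the same moments $M_0,\dots,M_k$. For $k=0$ we say *informative for interpolation*.

For a rational matrix $F$ without a pole at $\sigma$, let $\operatorname{ord}F$ be the least order of vanishing of its entries at $\sigma$, with $\operatorname{ord}0=\infty$.

**Definition 2.** The *number of determined moments* is
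$$\kappa=\min\operatorname{ord}\Lambda(G-G')V,$$
where $G$ and $G'$ range over the transfer matrices of systems in $\Sigma_{U,Y}$.

Thus the data are informative of order $k$ if and only if $\kappa>k$.

**Problem 1.** Compute $\kappa$ and the determined moments from the data.

**Problem 2.** Characterize the inputs for which $\kappa>k$ regardless of the true system and its initial state.

## 3 Data informativity for interpolation

We first find the profiles that the data allow. Let $\gamma_d(z)=\operatorname{col}(1,z,\dots,z^d)$ and $\gamma_d(\infty)=\operatorname{col}(0,\dots,0,1)$. For $\lambda\in\mathbb C\cup\{\infty\}$ and a complex matrix $Z$ with $m+p$ rows and rank at least $p$, define

$$\rho_d(\lambda,Z)=\operatorname{rank}\,[\,H_d\ \ \ \gamma_d(\lambda)\otimes Z\,]-\operatorname{rank}H_d,$$
$$\theta_i(\lambda,Z)=\min\{d:\rho_d(\lambda,Z)\ge i\},\qquad i=1,\dots,p.$$

Then $\theta(\lambda,Z)$ is a sorted profile with entries at most $T+1$.

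A property is *generic* on $\mathcal R_\nu$ if it holds outside the zero set of a nonzero polynomial with complex coefficients. Finitely many generic properties can be satisfied simultaneously. The next lemma is the nested case of Rado's theorem on independent transversals [15].

**Lemma 3.** Let $\nu$ be sorted. Some $R\in\mathcal R_\nu$ has $\operatorname{rank}R(\lambda)Z=p$ if and only if $\nu\ge\theta(\lambda,Z)$. In that case the property is generic.

*Proof.* Let $\mathcal V_d$ be the complex span of the rows $r(\lambda)Z$ with $r\in\mathcal K_d$. For $\lambda=\infty$, read $r(\lambda)$ as the coefficient of $z^d$. The space $\mathcal V_d$ is the image of the left kernel of $H_d$ under $\gamma_d(\lambda)\otimes Z$, so its dimension is $\rho_d(\lambda,Z)$. By (2), these spaces increase with $d$.

The first $i$ rows of $R(\lambda)Z$ lie in $\mathcal V_{\nu_i}$. Full rank therefore forces $\rho_{\nu_i}(\lambda,Z)\ge i$ for all $i$. Conversely, under these inequalities, we can choose the rows of $R$ in turn so that each row of $R(\lambda)Z$ lies outside the span of the preceding ones. Some $p\times p$ minor is then a nonzero polynomial on $\mathcal R_\nu$. ∎

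Consequently, a model of sorted profile $\nu$ exists if and only if $\nu\ge\mu$, where

$$\mu=\max\{\theta(\infty,E),\ \theta(\sigma,E)\}. \tag{3}$$

The true system shows that $\mu$ is admissible. To compute a model of profile $\mu$, construct $R'$ and $R''$ in $\mathcal R_\mu$ as in the proof, for $\lambda=\infty$ and $\lambda=\sigma$ with $Z=E$. Then $R'+\delta R''$ is a model for all but at most $2p$ real values of $\delta$.

Interpolation can be checked entry by entry, so let $\Lambda=c$ be a row and $V=v$ a column. Choose a column $c^+$ with $cc^+=1$ and a matrix $c^\perp$ whose columns form a basis of $\ker c$.

**Theorem 4.** For $M\in\mathbb C$, let
$$Z=\begin{bmatrix}v&0\\ Mc^+&c^\perp\end{bmatrix},\qquad \tau=\max\{\mu,\ \theta(\sigma,Z)\}.$$
All systems in $\Sigma_{U,Y}$ satisfy $cG(\sigma)v=M$ if and only if
$$|\tau|>N\quad\text{or}\quad\tau_p>L. \tag{4}$$
In particular, the data are informative for interpolation if and only if (4) holds with $M$ the moment of any one explaining system.

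*Proof.* For every model,
$$R(\sigma)Z=P(\sigma)\,[\,Mc^+-G(\sigma)v\ \ \ c^\perp\,].$$
This matrix is nonsingular exactly when $cG(\sigma)v\ne M$. By Lemma 3, a model of sorted profile $\nu$ with this property exists if and only if $\nu\ge\tau$. An admissible $\nu\ge\tau$ exists if and only if $\tau$ is admissible. ∎

**Remark 5.** Let $m=p=1$ and $N=L=n$, and suppose only that some system of order $n$ explains the data. Then $\Sigma_{U,Y}$ is nonempty if and only if $\rho_n(\sigma,E)=1$. In that case, (4) says that $\gamma_n(\sigma)\otimes\operatorname{col}(1,M)\in\operatorname{im}H_n$. These are the two conditions in the main theorem of [6].

**Example 6.** Let $m=1$, $p=2$ and $\chi(z)=z^2-3z+3$. The minimal third-order system
$$zy^{(1)}=y^{(2)},\qquad\chi(z)y^{(2)}=u,$$
under the feedback $u=y^{(1)}$, generates
$$u_t=y^{(1)}_t=t^2,\qquad y^{(2)}_t=(t+1)^2,\qquad t=0,\dots,4.$$
Take $\sigma=1$, $c=[1\ \ 0]$, $v=1$ and $L=N\ge3$. Define
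$$r_1=[-1\ \ 1\ \ 0],\quad f=[z\ \ 0\ \ {-1}],\quad r_2=[-1\ \ 0\ \ \chi],\quad g=[39-16z\ \ \ 0\ \ \ z^3].$$
The spaces $\mathcal K_0$, $\mathcal K_1$ and $\mathcal K_2$ have the bases
$$\{r_1\},\qquad\{r_1,zr_1,f\},\qquad\{r_1,zr_1,z^2r_1,f,zf,r_2\},$$
and $g\in\mathcal K_3$. Hence $\mu=(0,2)$. The model $\operatorname{col}(r_1,r_2)$ has transfer matrix $\operatorname{col}(1,1/\chi)$, so we test $M=1$.

With $c^+$ and $c^\perp$ the two unit vectors, the values of $r(1)Z$ for $r=r_1,f,r_2,g$ are $0$, $[1\ \ {-1}]$, $[-1\ \ 1]$ and $[23\ \ 1]$. Thus $\tau=(1,3)$, and the data are informative for $N=3$ but not for $N\ge4$.

The test of [6] with $n=3$ fails, whether it is applied to the first output or to the whole output vector, because $\gamma_3(1)\notin\operatorname{im}H_3(U)$.

## 4 Data informativity for higher-order moment matching

A higher-order moment can be altered directly, by changing one equation of a model. It can also be altered indirectly, by coupling one output to another and changing the equation of the latter. Each change uses up part of the permitted order. We now account for both effects exactly.

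### 4.1 The number of determined moments

For a rational matrix $F$ with $m+p$ rows and no pole at $\sigma$, let
$$\omega_d(F)=\min_{r\in\mathcal K_d}\operatorname{ord}(rF).$$
This number is nonincreasing in $d$, and the minimum is attained on any basis of $\mathcal K_d$. Since $rF$ is the coefficient vector of $r$ times $\gamma_d\otimes F$, we have

$$\omega_d(F)>k\iff\operatorname{im}\,(\gamma_d\otimes F)^{(j)}(\sigma)\subseteq\operatorname{im}H_d\quad\text{for }j=0,\dots,k. \tag{5}$$

Fix a sorted admissible profile $\eta\ge\mu$ and a model $R_0=[-Q_0\ \ P_0]$ of that profile. Put $G_0=P_0^{-1}Q_0$ and $W=\operatorname{col}(V,G_0V)$. With $e_i$ the $i$-th unit vector, define

$$\alpha_i=\operatorname{ord}(\Lambda P_0^{-1}e_i),\qquad\beta_{d,i}=\omega_d(EP_0^{-1}e_i),\qquad\varepsilon_d=\omega_d(W). \tag{6}$$

A *chain* is a sequence of $h\ge1$ pairs $(i_1,d_1),\dots,(i_h,d_h)$ with $1\le i_a\le p$ and $\eta_{i_a}\le d_a\le L$. Its *cost* and *weight* are, respectively,

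$$\sum_{a=1}^h(d_a-\eta_{i_a})\qquad\text{and}\qquad\alpha_{i_1}+\sum_{a=1}^{h-1}\beta_{d_a,i_{a+1}}+\varepsilon_{d_h}.$$

A chain is *feasible* if its cost is at most $N-|\eta|$. It is *separated* if $d_a<\eta_{i_{a+1}}$ for all $a<h$.

**Lemma 7.** If $\eta_{i_{a+1}}\le d_a$, then replacing the pairs $a$ and $a+1$ by $(i_a,\max\{d_a,d_{a+1}\})$ increases neither the cost nor the weight. In particular, pair $a+1$ may be deleted whenever $d_{a+1}\le d_a$.

*Proof.* The cost does not increase, because $\max\{d_a,d_{a+1}\}-d_a\le d_{a+1}-\eta_{i_{a+1}}$. In the weight, the nonnegative term $\beta_{d_a,i_{a+1}}$ disappears. The term after it does not increase, by the monotonicity of $\omega_d$. ∎

The following lemma is the core of the paper. Its first half uses the classical expansion of a cofactor into paths, familiar from signal flow graphs [16].

**Lemma 8.** The minimum of $\operatorname{ord}\Lambda(G_0-G)V$ over all models of admissible profile $\nu\ge\eta$ equals the least weight $\kappa_*$ of a feasible chain.

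*Proof.* *Lower bound.* Let $R=[-Q\ \ P]$ be such a model and put $X=PP_0^{-1}$. The matrix $X$ has no pole at $\sigma$, and $X(\sigma)$ is nonsingular. Since $RW=P(G_0-G)V$,

$$\Lambda(G_0-G)V=\frac1{\det X}\sum_{i,j}(\Lambda P_0^{-1}e_i)\,(\operatorname{adj}X)_{ij}\,(e_j^\top RW). \tag{7}$$

By (6), $\operatorname{ord}X_{ij}\ge\beta_{\nu_i,j}$ and $\operatorname{ord}(e_j^\top RW)\ge\varepsilon_{\nu_j}$. Moreover,
$$(\operatorname{adj}X)_{ij}=\sum_{\pi:\,\pi(j)=i}\operatorname{sgn}(\pi)\prod_{l\ne j}X_{l,\pi(l)},$$
where $\pi$ ranges over permutations.

Following $\pi$ from $i$ until it reaches $j$ gives distinct indices $i=i_1,\dots,i_h=j$. The product contains the factor $X_{i_1i_2}\cdots X_{i_{h-1}i_h}$, which is empty if $i=j$. The corresponding term of (7) therefore has order at least the weight of the chain $(i_1,\nu_{i_1}),\dots,(i_h,\nu_{i_h})$. As the indices are distinct, this chain costs at most $|\nu|-|\eta|\le N-|\eta|$. Hence (7) has order at least $\kappa_*$.

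*Upper bound.* We may assume $\kappa_*<\infty$. Among the feasible chains of weight $\kappa_*$, take one of least length $h$. By Lemma 7 it is separated. Thus $d_1<\dots<d_h$, and the indices $i_a$ are distinct.

For $a<h$, choose $f_a\in\mathcal K_{d_a}$ attaining the minimum that defines $\beta_{d_a,i_{a+1}}$. Choose $f_h\in\mathcal K_{d_h}$ attaining $\varepsilon_{d_h}$. Fix a real $\lambda\ne\sigma$, and let $r_i$ denote the rows of $R_0$. Define $R_\delta$ by replacing each row $r_{i_a}$ by
$$(z-\lambda)^{d_a-\eta_{i_a}}r_{i_a}+\delta f_a.$$
By (2), this row lies in $\mathcal K_{d_a}$ for real $\delta$. The new profile is at least $\eta$, and it is admissible because the chain is feasible. The two nonsingularity conditions hold at $\delta=0$, so $R_\delta$ is a model for all small real $\delta$.

Put $g_a=f_a/(z-\lambda)^{d_a-\eta_{i_a}}$ and $\Delta=\sum_ae_{i_a}g_a$. Up to row scaling, $R_\delta$ equals $R_0+\delta\Delta$. Since $R_0W=0$, its transfer matrix $G_\delta$ satisfies

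$$\Lambda(G_0-G_\delta)V=\delta\,\Lambda P_0^{-1}(I+\delta\,\Delta EP_0^{-1})^{-1}\Delta W. \tag{8}$$

The right-hand side is holomorphic in $(z,\delta)$ near $(\sigma,0)$. Up to sign, its coefficient of $\delta^h$ is

$$\sum_{a_1,\dots,a_h=1}^h\big(\Lambda P_0^{-1}e_{i_{a_1}}\big)\Big(\prod_{l=1}^{h-1}g_{a_l}EP_0^{-1}e_{i_{a_{l+1}}}\Big)\big(g_{a_h}W\big). \tag{9}$$

The term with $(a_1,\dots,a_h)=(1,\dots,h)$ is a product of a column, scalars and a row. By the choice of the $f_a$, its order is exactly $\kappa_*$.

Consider any other term. Its order is at least the weight of the chain formed by the pairs numbered $a_1,\dots,a_h$. This sequence of numbers is not strictly increasing. Repeatedly delete a pair whose number does not exceed that of its predecessor. By Lemma 7 the weight does not increase, and we end with a proper subsequence of the original chain. That subsequence is feasible and has length less than $h$, so its weight exceeds $\kappa_*$.

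It follows that (9) has order exactly $\kappa_*$. The coefficient of $(z-\sigma)^{\kappa_*}$ in (8) is therefore a holomorphic function of $\delta$ that is not identically zero. It is nonzero for some small real $\delta$, which gives a model attaining $\kappa_*$. ∎

We can now solve Problem 1.

**Theorem 9.** Let $R_0$ be any model of profile $\eta=\mu$, and define $\alpha$, $\beta$ and $\varepsilon$ by (6). For $i=p,\dots,1$ and $b=0,\dots,N-|\mu|$, let

$$\phi_i(b)=\min_{\mu_i\le d\le\min\{L,\,\mu_i+b\}}\ \min\Big\{\varepsilon_d,\ \min_{j:\,\mu_j>d}\big[\beta_{d,j}+\phi_j(b-d+\mu_i)\big]\Big\}, \tag{10}$$

where an empty minimum is $\infty$. Then

$$\kappa=\min_{1\le i\le p}\big[\alpha_i+\phi_i(N-|\mu|)\big]. \tag{11}$$

The data are informative for moment matching of order $k$ if and only if the right-hand side of (11) exceeds $k$. The moments are then $M_j=\Lambda G_0^{(j)}(\sigma)V$ for $j\le k$.

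*Proof.* Every system in $\Sigma_{U,Y}$ has a model of sorted admissible profile $\nu\ge\mu$, and $R_0$ is one such model. Hence $\kappa$ is the minimum in Lemma 8, that is, the least weight of a feasible chain. By Lemma 7 we may restrict to separated chains.

In (10), $\mu_j>d$ implies $j>i$, so the recursion is well defined. By downward induction on $i$, the number $\phi_i(b)$ is the least weight, omitting $\alpha_i$, of a separated chain that has $i_1=i$ and cost at most $b$. This gives (11). ∎

Once the numbers (6) are known, the recursion takes $O(p^2(N+1)(L+1))$ additions and comparisons. The proof of Lemma 8 also constructs two explaining systems that disagree on $M_\kappa$ whenever $\kappa$ is finite.

For right tangential moments, the answer is a single Hankel test that requires no reference model.

**Corollary 10.** Let $\Lambda=I$ and $d=\min\{L,\ \mu_p+N-|\mu|\}$. The data are informative of order $k$ if and only if there is a polynomial matrix $M(z)$ of degree at most $k$ with

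$$\operatorname{im}\Big(\gamma_d\otimes\begin{bmatrix}V\\M\end{bmatrix}\Big)^{(j)}(\sigma)\subseteq\operatorname{im}H_d,\qquad j=0,\dots,k. \tag{12}$$

In that case $M_j=M^{(j)}(\sigma)$.

*Proof.* All $\alpha_i$ are zero. Every feasible chain has $d_h\le d$, and the chain consisting of the single pair $(p,d)$ is feasible. Hence $\kappa=\varepsilon_d$.

If $\kappa>k$, then by (5) the Taylor polynomial of $G_0V$ satisfies (12). Conversely, suppose (12) holds. The rows of $R_0$ lie in $\mathcal K_d$, so $\operatorname{ord}P_0(M-G_0V)>k$. Thus $M$ is that Taylor polynomial, and (5) gives $\varepsilon_d>k$. ∎

Condition (12) is linear in $M$. For $m=p=1$ it gives the higher-order conditions of [6]. Its sufficiency at depth $L$ rests on the same observation as [9] and [13]: the columns of a Hankel matrix are trajectories of every explaining system. The depth $d$ is the counterpart of the sharpened lag bound in [12].

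**Example 11.** In Example 6, take $R_0=\operatorname{col}(r_1,r_2)$. Then $P_0=\operatorname{diag}(1,\chi)$, $fW=(z-1)^3/\chi$ and $(gW)(1)=24$. Thus $\alpha_1=0$ and $\alpha_2=\infty$, and

| $d$ | $0$ | $1$ | $2$ | $\ge3$ |
|---|---|---|---|---|
| $\beta_{d,2}$ | $\infty$ | $0$ | $0$ | $0$ |
| $\varepsilon_d$ | $\infty$ | $3$ | $3$ | $0$ |

For $N=3$ we obtain $\kappa=3$, with moments $1,0,0$. This agrees with the true transfer function $cG=1/(1+(z-1)^3)$. The full vector $G(1)$ is not determined, since $\varepsilon_3=0$.

For $N=4$, every feasible chain of length one still has weight at least $3$. However, the chain $(1,1),(2,3)$ has cost $2$ and weight $0$, so $\kappa=0$. Indeed, the fourth-order model $\operatorname{col}(zr_1+f,\,g)$ explains the data and has $cG(1)=-23$. Testing changes of one equation at a time would therefore give the wrong answer.

### 4.2 Minimal systems

As in [12], one may know that the true system is minimal. This can exclude further profiles. Define

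$$\mu^{c}=\max\Big\{\mu,\ \max_{\lambda\in\mathbb C}\theta(\lambda,I_{m+p})\Big\}.$$

This profile is computable. Indeed, $\min_\lambda\rho_d(\lambda,I)$ is the number of constant nonzero invariant factors of a polynomial matrix whose rows form a basis of $\mathcal K_d$.

**Theorem 12.** Suppose that the true system is minimal, and restrict $\Sigma_{U,Y}$ to minimal systems. Then $\mu^c$ is admissible, and Theorem 4, Theorem 9 and Corollary 10 hold with $\mu^c$ in place of $\mu$.

*Proof.* By Lemmas A.1 and 3, a sorted profile of a minimal explaining system is at least $\mu^c$. So $\mu^c$ is admissible. It suffices to prove the following claim for every $k$ and every polynomial matrix $M$:

> If some model of admissible profile $\nu\ge\mu^c$ satisfies $\operatorname{ord}(\Lambda GV-M)\le k$, then so does some minimal system in $\Sigma_{U,Y}$.

The claim shows that the minimal systems share given moments exactly when all these models do. The earlier proofs then apply with $\eta=\mu^c$.

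Choose a sorted $\nu$ as in the claim with $|\nu|$ least. For models, the condition in the claim is equivalent to

$$\operatorname{ord}\big(\Lambda(\operatorname{adj}P)QV-M\det P\big)\le k. \tag{13}$$

This says that one of finitely many polynomials on $\mathcal R_\nu$ is nonzero, so it is generic.

*Step 1: a finite set of exceptional points.* Call an index $i$ with $\nu_i\ge1$ *full* if $H_{\nu_i-1}$ has full column rank.

If $i$ is full, the last block row of $H_{\nu_i}$ is a combination of the others. Then $\mathcal K_{\nu_i}$ contains the rows of a square matrix $z^{\nu_i}I+(\text{lower terms})$. So $\rho_{\nu_i}(\lambda,I)=m+p$ for all but finitely many $\lambda$.

If $\nu_i\ge1$ and $i$ is not full, the row space of $H_{\nu_i-1}$ is a proper subspace. It contains $\gamma_{T-\nu_i+1}(\lambda)^\top$ for only finitely many $\lambda$.

Let $\mathcal F\subset\mathbb C$ consist of all these exceptional points together with, for each $i$, one point at which $\theta_i(\cdot,I)$ is largest.

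*Step 2: a generic model.* Let $i$ be full and $\lambda\notin\mathcal F$. In the complexification of $\mathcal R_\nu$, consider the matrices whose rows satisfy
$$r_i(\lambda)\in\operatorname{span}\{r_1(\lambda),\dots,r_{i-1}(\lambda)\}.$$
They form a set of codimension at least $m+p-i+1\ge2$, since $r_i(\lambda)$ can take any value. The union of these sets over the one parameter $\lambda$ is constructible and has codimension at least one. Avoiding it is therefore generic.

By Lemma 3, full row rank at each point of $\mathcal F$ is also generic. Take a model $R\in\mathcal R_\nu$ with these properties and with (13).

*Step 3: this model is minimal.* Suppose that $R(\lambda)$ loses rank. Then $\lambda\notin\mathcal F$. Let $i$ be the first row that depends on its predecessors at $\lambda$, so that
$$r_i-\sum_{j<i}\xi_jr_j=(z-\lambda)r'$$
for some constants $\xi_j$ and a complex polynomial row $r'$. We have $\nu_i\ge1$, since otherwise $r'=0$ and $P$ would be singular. By Step 2, $i$ is not full.

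The left-hand side lies in the complexification of $\mathcal K_{\nu_i}$. Hence the sequence $r'(z)w_t$, $0\le t\le T-\nu_i+1$, is a multiple of $\gamma_{T-\nu_i+1}(\lambda)^\top$. It also lies in the row space of $H_{\nu_i-1}$. As $\lambda\notin\mathcal F$, it is zero.

Replacing $r_i$ by $r'$ thus gives a matrix $R'=[-Q'\ \ P']$ in the complexification of $\mathcal R_{\nu'}$, where $\nu'=\nu-e_i$. We have $R=XR'$ with $X$ polynomial and $\det X=z-\lambda$. Therefore:

- $\det P'$ has degree $|\nu'|$, so $R'(\infty)E$ is nonsingular;
- $P'(\sigma)$ is nonsingular;
- $R'$ has full row rank on $\mathcal F$;
- $R'$ has the same transfer matrix as $R$, so it satisfies (13).

Each of these rank conditions, and (13), is the nonvanishing of polynomials. Hence some real element of $\mathcal R_{\nu'}$ satisfies them all. By Lemma 3 and the choice of $\mathcal F$, the sorted version of $\nu'$ is at least $\mu^c$. This contradicts the minimality of $|\nu|$.

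So $R(\lambda)$ has full row rank for all $\lambda$, and the system is minimal by Lemma A.1. ∎

## 5 Experiments for reduced-order models

Once the required moments are determined, a reduced-order model can be built by tangential rational interpolation [2], [3]. It then interpolates every explaining system, including the true one. We now ask which inputs guarantee this. Our terminology follows [11].

**Definition 13.** The input $U$ is *universal of order $k$* at $\sigma$ in the directions $(\Lambda,V)$ if, for every system in $\mathcal S$ and every initial state, the resulting data are informative of order $k$.

**Theorem 14.** The input $U$ is universal of order $k$ if and only if

$$\operatorname{im}\big(\gamma_{N+L}^{(j)}(\sigma)\otimes V\big)\subseteq\operatorname{im}H_{N+L}(U),\qquad j=0,\dots,k. \tag{14}$$

The same holds if $\mathcal S$ is restricted to minimal systems.

*Proof.* Call a real polynomial row $q$ of degree at most $N+L$ an *input annihilator* if $q(z)u_t=0$ for $0\le t\le T-N-L$. As in (5), condition (14) says that $\operatorname{ord}(qV)>k$ for every input annihilator.

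*Sufficiency.* Let the true system have order $n$, transfer matrix $G$ and characteristic polynomial $\chi$. Then $\chi(z)y_t=(\chi G)(z)u_t$ for $0\le t\le T-n$. For $r\in\mathcal K_L$, the row $q=\chi\,r\operatorname{col}(I,G)$ is polynomial of degree at most $n+L$, and
$$q(z)u_t=\chi(z)r(z)w_t=0,\qquad0\le t\le T-n-L.$$
So $q$ is an input annihilator. Since $\chi(\sigma)\ne0$, we obtain $\operatorname{ord}\big(r\operatorname{col}(V,GV)\big)>k$.

Apply this to the rows of any model $[-Q'\ \ P']$ of admissible profile, with transfer matrix $G'$. It gives $\operatorname{ord}P'(G-G')V>k$, and hence $\operatorname{ord}\Lambda(G-G')V>k$.

*Necessity.* As in [11], we build systems from an input annihilator. Let $q$ be one with $\operatorname{ord}(qV)\le k$. Choose distinct real numbers $\lambda_1,\dots,\lambda_{N+L}$, different from $\sigma$, at which $q$ is nonzero. Put $\chi=\prod_a(z-\lambda_a)$.

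By Lemma A.1, the single-output system $\chi(z)y=q(z)u$ generates the zero output from $U$. In diagonal form, this gives scalar sequences $x^a$ with
$$x^a_{t+1}=\lambda_ax^a_t+B_au_t,\qquad Du_t+\sum_ax^a_t=0,\qquad0\le t\le T.$$
Here $q/\chi=D+\sum_aB_a/(z-\lambda_a)$, and every $B_a$ is nonzero.

Renumber the outputs so that $\Lambda e_1\ne0$. Since $L\le N\le pL$, we can partition the modes into groups $J_0,\dots,J_p$ with $|J_0|=|J_1|=L$ and all $|J_i|\le L$. Let $s_i=\sum_{a\in J_i}x^a$. Consider the two systems with outputs
$$\operatorname{col}(s_1,s_2,\dots,s_p)\qquad\text{and}\qquad\operatorname{col}\Big(-Du-s_0-\sum_{i\ge2}s_i,\ s_2,\dots,s_p\Big).$$
The first omits the modes in $J_0$, and the second omits those in $J_1$.

Up to an invertible output transformation and a feedthrough term, each consists of $p$ observable single-output blocks, the largest of order $L$. Both therefore have order $N$ and lag $L$. They are controllable because the $\lambda_a$ are distinct and $B_a\ne0$.

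The two systems generate the same output from $U$, and their transfer matrices differ by $e_1q/\chi$. Since $\operatorname{ord}(\Lambda e_1qV/\chi)\le k$, these data are not informative of order $k$. ∎

Persistency of excitation of order $N+L+1$ asks that $\operatorname{im}H_{N+L}(U)$ be the whole space. Condition (14) asks only for the vectors associated with the desired moments, and it does not depend on $\Lambda$.

Now consider a finite nonempty list of triples $(\sigma_i,v_i,k_i)$, with distinct points $\sigma_i$ and nonzero directions $v_i\in\mathbb C^m$. Assume that the list is closed under complex conjugation. Put $k^*=\sum_i(k_i+1)$, and let $k^\circ$ be the dimension of
$$\mathcal V=\operatorname{span}\{\gamma_{N+L}^{(j)}(\sigma_i)\otimes v_i:\ 0\le j\le k_i,\ \text{all }i\}.$$

**Corollary 15.** The shortest input that is universal of order $k_i$ at $\sigma_i$ in the directions $(I,v_i)$, for every $i$, has exactly $N+L+k^\circ$ samples. We always have $k^\circ\le k^*$, with equality if $k^*\le N+L+1$.

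*Proof.* By Theorem 14, the requirement is $\mathcal V\subseteq\operatorname{im}H_{N+L}(U)$. This needs at least $k^\circ$ columns, and so at least $N+L+k^\circ$ samples.

For the converse, we use an input produced by a signal generator, as in [4]. For real $\zeta$, let
$$u_t=\sum_i\frac{d^{k_i}}{dz^{k_i}}\big(z^te^{\zeta z}\big)\Big|_{z=\sigma_i}v_i.$$
This input is real. The columns of $H_{N+L}(U)$ are $\psi(\zeta),\psi'(\zeta),\psi''(\zeta),\dots$, where
$$\psi(\zeta)=\sum_i\sum_{j=0}^{k_i}\binom{k_i}{j}\zeta^{k_i-j}e^{\zeta\sigma_i}\,\gamma_{N+L}^{(j)}(\sigma_i)\otimes v_i.$$

The functions $\zeta^le^{\zeta\sigma_i}$ are linearly independent. Hence the coordinates of $\psi$ in a basis of $\mathcal V$ are $k^\circ$ linearly independent entire functions. Their Wronskian has only isolated zeros. For every other real $\zeta$, the first $k^\circ$ columns span $\mathcal V$.

Finally, if $k^*\le N+L+1$, the confluent Vandermonde vectors $\gamma_{N+L}^{(j)}(\sigma_i)$ are linearly independent. So are their Kronecker products with the nonzero $v_i$. ∎

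**Remark 16.** Data that identify a minimal system of order $N$ and lag $L$, among the minimal systems satisfying the bounds, contain at least $N+L+m(L+1)$ samples [12, Theorem 9]. If $k^*<m(L+1)$, the input of Corollary 15 is therefore shorter than every experiment that identifies such a system, including experiments designed online.

## 6 Conclusion

For multivariable systems with bounded order and lag, we have computed the number of leading tangential moments that noise-free data determine at a point that is not an eigenvalue. Right tangential moments require one Hankel test. For general directions, the answer depends on how the available order can be divided among coupled output equations, and the recursion (10) resolves this exactly. We have also characterized universal inputs, and found their least length for right tangential conditions with one direction per point.

The tests assume exact data and exact arithmetic. Extending them to noisy data, and developing numerically robust versions in the spirit of [8], are natural next steps.

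## A Auxiliary result

**Lemma A.1.** Let $R=[-Q\ \ P]$ be a real polynomial matrix whose $i$-th row has degree at most $\nu_i$, and let $R(\infty)E$ be nonsingular.

1. The solutions of $R(z)w=0$ on the nonnegative integers are the input-output trajectories of an observable system (1). This system has order $|\nu|$, lag $\max_i\nu_i$, transfer matrix $P^{-1}Q$, and characteristic polynomial proportional to $\det P$. Every observable system arises in this way.
2. The system is controllable if and only if $R(\lambda)$ has full row rank for all $\lambda\in\mathbb C$.
3. The system explains $(U,Y)$ if and only if $R\in\mathcal R_\nu$.

*Proof.* Statements 1 and 2 are the standard correspondence between row-reduced polynomial descriptions and observable realizations; see [17, Chapter 6] and [18].

In statement 3, necessity follows by restricting a trajectory to $[0,T]$. Conversely, let $R\in\mathcal R_\nu$ and put $u_{T+1}=0$. At time $T+1$, each row with $\nu_i\le T+1$ imposes one new equation. The coefficients of $y_{T+1}$ in these equations are distinct rows of $R(\infty)E$, so they are linearly independent, and the equations can be solved for $y_{T+1}$. Repeating this step extends the data to a solution on all nonnegative integers. ∎
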